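# On the Least Noise Needed for Physical Realizability of Nonlinear Quantum Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear quantum stochastic differential equation (QSDE), the least noise that must be added to obtain physical realizability is fixed by the commutation relations. We determine how far this remains true for nonlinear QSDEs. Their coefficients are power series with finite rows and columns in the number basis, a class containing all polynomials, and the given noise coefficient is assumed commutator-conservative. For one mode, on states with at most $N$ photons, the least added noise is at most $C\sqrt{\log N}$ times the commutator bound, and three channels suffice. The exponent is optimal: one QSDE has commutator bound at most one for every $N$, yet needs noise of order at least $\sqrt{\log N/\log\log N}$, however many channels are used. Both results extend to any fixed number of modes, with the commutator bound taken on $2N$ photons.

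## 1. Introduction

A coherent feedback controller is designed as a set of differential equations, but it has to be built as a quantum system. James, Nurdin and Petersen [1] characterized the linear QSDEs for which this is possible, called *physically realizable*. They also showed that a linear controller can be made physically realizable by coupling it to extra vacuum fields, and Vuglar and Petersen [2] found how many fields are needed. These fields inject noise into the loop. The unavoidable amount is dictated by preservation of the commutation relations, as in the amplifier limits of Haus and Mullen [3] and Caves [4].

Less is known for nonlinear systems. After work on a special class in [5], Emzir, Woolley and Petersen [6] proved that a QSDE with power series coefficients is physically realizable exactly when its noise coefficient and a corrected drift are both gradients. Chia, Mok, Kwek and Noh [7] showed that every polynomial drift of one mode comes from a Lindblad generator, and Li [8] gave a simpler semiclassical construction. It is pointed out in [7] that dissipators should be kept to a minimum because of their noise, but these works do not determine how much noise is unavoidable. Noise limits for particular classes of single-pass nonlinear amplifiers appear in [9–11].

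A designer needs to know this amount before choosing a nonlinear controller, and the linear theory does not settle it. For a linear system the noise coefficient is constant, so the gradient condition of [6] holds automatically. For a nonlinear system that condition ties together the noise at distant points of phase space.

In this article we consider QSDEs of the form

$$d\mathbf x=\mathbf f\,dt+\mathbf g\,d\mathbf A^*+\mathbf g^*\,d\mathbf A. \tag{1}$$

The coefficients lie in the power series class of Definition 1, and $\mathbf g$, which describes the signal ports, satisfies the gradient condition. Let $\kappa_N$ be the largest rate at which (1) violates the commutation relations on states with at most $N$ photons. Let $\nu_N$ be the least noise, on the same states, of added channels that make (1) physically realizable without changing $\mathbf f$. For one mode and $N\ge2$ we prove

$$\kappa_N\le\nu_N\le C\sqrt{\log N}\;\kappa_N ,$$

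where $C$ does not depend on the equation or its degree. We also construct a single equation with

$$\kappa_N\le1,\qquad \nu_N\ge c\sqrt{\frac{\log N}{\log\log N}}\quad\text{for all large }N .$$

Thus the linear quantum limit cannot be reached by nonlinear systems even up to a constant factor, but it can always be reached up to a very slowly growing one. We do not close the remaining gap of $\sqrt{\log\log N}$.

The upper bound uses a smoothing iteration in the manner of Nash [12]. It treats one length scale at a time, as Rivière and Ye [13] do for the prescribed Jacobian equation. Each step changes the drift to first order and the noise only to second order, which produces the square root. The lower bound adapts the stretching argument of Burago and Kleiner [14]; see also McMullen [15]. Takáč [16] extended that argument to sums of Jacobians and to maps into Hilbert space. We prove a version with an explicit rate and transfer it to coupling operators through coherent states.

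Section 2 sets up the problem and states four lemmas. Section 3 proves the two bounds for one mode, and Section 4 treats several modes. Section 5 contains examples, including an exact value for the quantum van der Pol oscillator, and Section 6 concludes.

### 1.1 Notation

We take $\hbar=1$. The symbol $*$ denotes the entrywise adjoint and $\dagger$ the adjoint transpose. We write $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/2i$. Columns and matrices of operators carry the operator norm, and $\|\nabla X\|=\max_j\|\partial_jX\|$. Positive constants $C$ and $c$ depend only on the number of modes and may change from line to line.

## 2. Preliminaries

The proofs of the lemmas in this section are in the Appendix.

### 2.1 Power Series and Their Derivatives

Consider $m$ modes, with $\mathbf x=[q_1\cdots q_m\;p_1\cdots p_m]^\top$ and

$$[\mathbf x,\mathbf x^\top]=i\Sigma,\qquad \Sigma=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$

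Put $a_\mu=(q_\mu+ip_\mu)/\sqrt2$ and $\hat n=\sum_\mu a_\mu^*a_\mu$. The number states are $|s\rangle$, $s\in\mathbb N^m$, and $P_N$ is the projection onto $\hat n\le N$.

**Definition 1.** $\mathcal P$ is the $*$-algebra of operators whose matrix in the number basis has finitely many nonzero entries in each row and in each column. Its self-adjoint part (Hermitian matrices) is $\mathcal O$. A *finite matrix* is an element with finitely many nonzero entries in all.

The algebra $\mathcal P$ contains all polynomials. Each $X\in\mathcal P$ has a unique expansion $X=\sum c_{st}\,a^{*s}a^t$, determined by the triangular system

$$\langle s|X|t\rangle=\sum_{r\le s,t}c_{s-r,t-r}\,\sqrt{s!\,t!}/r!\,.$$

Hence $\mathcal P$ consists of the normally ordered power series whose coefficient array has finite rows and columns. This gives a precise meaning to products of power series.

As in [6], derivatives are defined by $[x_j,X]=i\sum_k\Sigma_{jk}\partial_kX$. They commute with each other and with $*$, and they obey the product rule. For a column $\alpha$ of length $2m$ we write $(\operatorname{curl}\alpha)_{jk}=\partial_j\alpha_k-\partial_k\alpha_j$. When $m=1$ we identify this matrix with its $(1,2)$ entry.

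### 2.2 Open Quantum System Dynamics and Added Noise

For a finite column $\mathbb L$ of coupling operators, define

$$\theta_j(\mathbb L)=\operatorname{Im}(\partial_j\mathbb L^\dagger\,\mathbb L),\qquad G_{jk}(\mathbb L)=\partial_j\mathbb L^\dagger\,\partial_k\mathbb L,\qquad \mathbb D(\mathbb L)=\sum_jG_{jj}(\mathbb L).$$

Each of these is a sum over the channels. The product rule gives

$$(\operatorname{curl}\theta(\mathbb L))_{jk}=i(G_{jk}-G_{kj}). \tag{2}$$

Following [6], and taking the identity as scattering matrix, we call (1) *physically realizable* if there are $\mathbb H\in\mathcal O$ and a column $\mathbb L$ over $\mathcal P$ with $\mathbf g=[\mathbf x,\mathbb L^\top]$ and

$$f_j=-i[x_j,\mathbb H]+\operatorname{Re}\big(\mathbb L^\dagger[x_j,\mathbb L]\big).$$

The second condition is the same as $\mathbf f=\Sigma(\nabla\mathbb H+\theta(\mathbb L))$.

Throughout, we assume that $\mathbf f\in\mathcal O^{2m}$ and that $\mathbf g$ is *commutator-conservative*, meaning $\mathbf g=[\mathbf x,\mathbb L_0^\top]$ for some finite column $\mathbb L_0$ over $\mathcal P$. The case $\mathbf g=0$ is included. Added channels cannot repair a failure of either assumption. Put

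$$\alpha=\Sigma^{-1}\mathbf f-\theta(\mathbb L_0),\qquad \beta=\operatorname{curl}\alpha .$$

We call $\beta$ the *defect* of (1), since the quantum Itô rule gives $d[\mathbf x,\mathbf x^\top]=i\Sigma\beta\Sigma^\top dt$. For $m=1$ and $\mathbf g=0$ it is the divergence $\partial_qf_1+\partial_pf_2$.

**Definition 2.** A *completion* of (1) is a finite column $\mathbb L$ over $\mathcal P$ such that $\alpha=\theta(\mathbb L)+\nabla\mathbb H$ for some $\mathbb H\in\mathcal O$. We set

$$\nu_N=\inf_{\text{completions }\mathbb L}\|P_N\mathbb D(\mathbb L)P_N\|,\qquad \kappa_N=\max_{j,k}\|P_N\beta_{jk}P_N\| .$$

In other words, (1) becomes physically realizable, with the same drift, when the channels $\mathbb L$ are added. They contribute $\mathbb D(\mathbb L)\,dt$ to the quadratic variation $\sum_j(dx_j)^2$.

A completion has $\operatorname{curl}\theta(\mathbb L)=\beta$. By (2), for $j\ne k$,

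$$\mathbb D(\mathbb L)\pm\beta_{jk}\ \ge\ (\partial_j\mathbb L\pm i\partial_k\mathbb L)^\dagger(\partial_j\mathbb L\pm i\partial_k\mathbb L)\ \ge\ 0 .$$

Therefore

$$\kappa_N\le\nu_N . \tag{3}$$

This is the *commutator bound*. For one mode, the same computation splits the noise into gain and loss:

$$\mathbb D(\mathbb L)=D_++D_-,\qquad \operatorname{curl}\theta(\mathbb L)=D_+-D_-, \tag{4}$$

where $D_+=[a,\mathbb L]^\dagger[a,\mathbb L]$ and $D_-=[a^*,\mathbb L]^\dagger[a^*,\mathbb L]$.

### 2.3 Reduction to Finitely Many Photons

**Lemma 3.** *Let $\alpha\in\mathcal O^{2m}$.*

*(a) If $\operatorname{curl}\alpha=0$, then $\alpha=\nabla H$ for some $H\in\mathcal O$.*

*(b) Let $N\ge2$, and suppose that the entries of $P_{2N}(\operatorname{curl}\alpha)P_{2N}$ have norm at most one. Then there are $H\in\mathcal O$ and a column $\tilde\alpha$ of self-adjoint finite matrices with*

$$P_{N+1}(\alpha-\nabla H-\tilde\alpha)P_{N+1}=0,$$

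$$\|\operatorname{curl}\tilde\alpha\|\le C,\qquad\|\tilde\alpha\|+\|\nabla\operatorname{curl}\tilde\alpha\|\le C\sqrt N .$$

By part (a), $\mathbb L$ is a completion exactly when $\operatorname{curl}\theta(\mathbb L)=\beta$. So $\nu_N$ is a function of $\beta$ alone. Scaling and stacking columns shows that this function is positively homogeneous and subadditive.

**Lemma 4.** *Let $m=1$. Every $\beta\in\mathcal O$ is the curl of some $\alpha\in\mathcal O^2$. If $P_N\beta P_N=0$, then $\alpha$ can be chosen with $P_{N+1}\alpha P_{N+1}=0$.*

The next lemma says that a drift which is small on the operating range costs little noise there, whatever it does elsewhere.

**Lemma 5.** *For each $N$ and $m$ there is a constant $C_{N,m}$ with the following property. If $\alpha\in\mathcal O^{2m}$, $\delta>0$ and $\|P_{N+1}\alpha P_{N+1}\|\le\delta$, then there is a single bounded $L\in\mathcal P$ with $\theta(L)=\alpha$ and $\|P_N\mathbb D(L)P_N\|\le C_{N,m}\delta$.*

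In particular, completions always exist. For one mode, Lemmas 4 and 5 and subadditivity show that $\nu_N$ depends only on $P_N\beta P_N$.

### 2.4 Smooth and Band-Limited Operators

For $y\in\mathbb R^{2m}$, let $W_y$ be the Weyl operator with $W_y^*\mathbf xW_y=\mathbf x+y$. Put $\tau_yX=W_y^*XW_y$, and let $|y\rangle=W_y|0\rangle$ denote the coherent state.

Let $\mathcal A$ be the set of bounded operators $X$ for which $y\mapsto\tau_yX$ is smooth in norm. For these, $\partial(\tau_yX)/\partial y_j=\tau_y\partial_jX$. We say that $X\in\mathcal A$ has *bandwidth* $\lambda$ if the Fourier transform of $y\mapsto\tau_yX$ is supported in $|\xi|\le\lambda$. This is the spectrum in the sense of Arveson [17].

For a Schwartz function $h(\xi)=\int k(y)e^{i\xi\cdot y}dy$, put

$$T_hX=\int k(y)\,\tau_yX\,dy .$$

Then $\partial_jT_h=T_h\partial_j=T_{i\xi_jh}$. Fix a real, even, smooth function $\phi$ that equals one on $|\xi|\le1/2$ and vanishes on $|\xi|\ge1$. Put $S_\lambda=T_{\phi(\cdot/\lambda)}$.

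**Lemma 6.** *(a) $\mathcal A$ is a $*$-algebra that contains the finite matrices and is closed under $\partial_j$. Its elements preserve the Schwartz space. If a square matrix over $\mathcal A$ has a bounded inverse, that inverse has entries in $\mathcal A$.*

*(b) Adjoints preserve bandwidth, and bandwidths add under products. If $X$ has bandwidth $\lambda$, then $\|\nabla X\|\le C\lambda\|X\|$.*

*(c) $S_\lambda X$ has bandwidth $\lambda$. Moreover $\|S_\lambda X\|\le C\|X\|$ and $\|X-S_\lambda X\|\le C\|\nabla X\|/\lambda$.*

We write $\mathcal B$ for the algebra generated by $\mathcal A$ and $\mathbf x$ on the Schwartz space. The notation $\alpha\equiv\alpha'$ means that $\alpha-\alpha'=\nabla H$ for some $H=H^*\in\mathcal B$.

## 3. Main Results

This section proves the upper and lower bounds for one mode. The first two propositions are stated for any $m$, because Section 4 uses them again.

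Their starting point is the column $\mathbb L=\mathbf x$, which has zero drift and $G=I$. We deform it one scale at a time.

**Proposition 7.** *Let $\alpha\in\mathcal A^{2m}$ have self-adjoint entries, let $\beta=\operatorname{curl}\alpha$, and let $R\ge2$. Suppose that*

$$\|\beta\|\le1,\qquad\|\alpha\|\le R,\qquad\|\nabla\beta\|\le R .$$

*Then for every $\delta>0$ there are $\mathbb L\in\mathcal B^{2m}$ and a self-adjoint column $e\in\mathcal A^{2m}$ such that*

$$\theta(\mathbb L)\equiv\alpha+e,\qquad\|e\|\le\delta,\qquad\|\mathbb D(\mathbb L)\|\le C\sqrt{\log R}.$$

*Proof.* **Step 1: decomposition into scales.** Put $\lambda_s=4^s/R$ for $s\ge0$, and $\alpha^0=S_{\lambda_0}\alpha$. For $s\ge1$ put

$$\psi_s=\phi(\cdot/\lambda_s)-\phi(\cdot/\lambda_{s-1}),\qquad h_{sj}=-i\xi_j|\xi|^{-2}\psi_s,\qquad \alpha^s_k=\sum_jT_{h_{sj}}\beta_{jk}.$$

The kernels are real, so the entries of $\alpha^s$ are self-adjoint. Each $\alpha^s$ has bandwidth $\lambda_s$. Substituting $\beta_{jk}=\partial_j\alpha_k-\partial_k\alpha_j$ gives

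$$\alpha^s_k=T_{\psi_s}\alpha_k-\partial_k\sum_jT_{h_{sj}}\alpha_j .$$

Hence

$$\alpha^0+\dots+\alpha^s\equiv S_{\lambda_s}\alpha . \tag{5}$$

By scaling, the kernel of $h_{sj}$ has $L^1$ norm at most $C/\lambda_s$ and first absolute moment at most $C/\lambda_s^2$. Its integral is zero. So $\|\alpha^s\|\le C\lambda_s^{-1}\min(1,R/\lambda_s)$ for $s\ge1$. The same bound holds for $s=0$ because $\|\alpha\|\le R$.

Let $\epsilon=c_0/\sqrt{\log R}$, where $c_0$ is a small constant fixed at the end of Step 3. Put $\epsilon_s=C_0\,\epsilon\min(1,\sqrt{R/\lambda_s})$, with $C_0\ge1$ the constant in the preceding bound. Then

$$\|\epsilon\alpha^s\|\le\frac{\epsilon_s}{\lambda_s},\qquad\frac{\epsilon_s}2\le\epsilon_{s+1}\le\epsilon_s,\qquad\sum_s\epsilon_s^2\le Cc_0^2 . \tag{6}$$

**Step 2: the induction hypothesis.** We construct columns $\mathbb L^s\in\mathbf x+\mathcal A^{2m}$ and self-adjoint columns $e^s\in\mathcal A^{2m}$. Let $M^s$ be the square matrix whose $j$th column is $\partial_j\mathbb L^s$, so that $G^s=G(\mathbb L^s)=M^{s\dagger}M^s$. Write $(\operatorname{Sym}G)_{jk}=(G_{jk}+G_{kj})/2$. For constants $A$ and $A'$ depending only on $m$, we require:

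- (i) $\theta(\mathbb L^s)\equiv\epsilon\sum_{t<s}\alpha^t+e^s$.
- (ii) $M^s$ and $e^s$ have bandwidth $\lambda_s$, with $\|e^s\|\le\epsilon_s/\lambda_s$ and $\|\nabla M^s\|\le A\epsilon_s\lambda_s$.
- (iii) $\|\operatorname{Sym}G^s-I\|\le A'\sum_{t<s}\epsilon_t^2$.

These hold for $s=0$ with $\mathbb L^0=\mathbf x$ and $e^0=0$.

Suppose they hold for some $s$. By (i), (ii) and (5), we have $\|\operatorname{curl}\theta(\mathbb L^s)\|\le C\epsilon$. By (2), this bounds $G^s-\operatorname{Sym}G^s$. Together with (iii) and (6), it gives, for small $c_0$,

$$\|G^s-I\|\le1/2 . \tag{7}$$

**Step 3: the correction.** Drop the index $s$ from $\mathbb L,M,G,e,\lambda$. In this step the constants $C$ do not depend on $A$ or $A'$. Put $E=MG^{-1}$. By (7),

$$M^\dagger E=I,\qquad\|M\|,\|E\|\le2,\qquad\|\nabla E\|\le CA\epsilon_s\lambda .$$

Define

$$\gamma=\epsilon\alpha^s-e,\qquad V=\tfrac i2(S_\lambda E)\,\gamma,\qquad\mathbb L^{s+1}=\mathbb L+V .$$

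Then $V$ has bandwidth $2\lambda$ and $\|V\|\le C\epsilon_s/\lambda$. Moreover

$$w:=M^\dagger V=\tfrac i2\gamma+r,\qquad r=\tfrac i2M^\dagger(S_\lambda E-E)\gamma .$$

The first formula shows that $r$ has bandwidth $3\lambda$. The second, with Lemma 6(c), shows that $\|r\|\le CA\epsilon_s^2/\lambda$.

The product rule gives the two identities

$$\theta(\mathbb L+V)=\theta(\mathbb L)+2\operatorname{Im}w+\theta(V)+\nabla\operatorname{Im}(V^\dagger\mathbb L), \tag{8}$$

$$G_{jk}(\mathbb L+V)=G_{jk}+\partial_kw_j+\partial_jw_k^*-2\operatorname{Re}\big(\partial_j\partial_k\mathbb L^\dagger\,V\big)+\partial_jV^\dagger\partial_kV . \tag{9}$$

By (8), condition (i) holds for $s+1$ with $e^{s+1}=2\operatorname{Im}r+\theta(V)$. This column has bandwidth $4\lambda=\lambda_{s+1}$. For small $c_0$,

$$\|e^{s+1}\|\le C(A+1)\frac{\epsilon_s^2}{\lambda}\le\frac{\epsilon_s}{8\lambda}\le\frac{\epsilon_{s+1}}{\lambda_{s+1}} .$$

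The matrix $M^{s+1}$ has bandwidth $2\lambda$, and Lemma 6(b) gives $\|\nabla M^{s+1}\|\le(A+C)\epsilon_s\lambda$. Fix $A$ equal to this constant $C$. Since $2\epsilon_s\lambda\le\epsilon_{s+1}\lambda_{s+1}$, condition (ii) follows.

The only term of first order in $\epsilon_s$ in (9) comes from the part $\frac i2\gamma$ of $w$. Because $\gamma$ is self-adjoint, this term equals $\frac i2(\partial_k\gamma_j-\partial_j\gamma_k)$. It is antisymmetric in $j,k$, so it does not change $\operatorname{Sym}G$. The other terms are bounded by

$$C\big(\|\nabla r\|+\|\nabla M\|\,\|V\|+\|\nabla V\|^2\big)\le C(A+1)\epsilon_s^2 .$$

This gives (iii), with $A'$ depending only on $m$. We now fix $c_0$ small enough for the two requirements above, which completes the induction.

**Step 4: conclusion.** Take $\mathbb L=\mathbb L^s/\sqrt\epsilon$. By (7), $\|\mathbb D(\mathbb L)\|\le3m/\epsilon$. By (i) and (5),

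$$\theta(\mathbb L)\equiv S_{\lambda_{s-1}}\alpha+e^s/\epsilon ,$$

and the right side tends to $\alpha$ in norm as $s\to\infty$. ∎

We next return to the class $\mathcal P$ and remove the error.

**Proposition 8.** *Let $N\ge2$ and $\kappa>0$. Let $\alpha,\alpha'\in\mathcal O^{2m}$ and $H_0\in\mathcal O$ satisfy*

$$P_{N+1}(\alpha-\alpha'-\nabla H_0)P_{N+1}=0 ,$$

*and suppose that the entries of $P_{2N}(\operatorname{curl}\alpha')P_{2N}$ have norm at most $\kappa$. Then $\alpha=\theta(\mathbb L)+\nabla\mathbb H$, where $\mathbb H$ is a self-adjoint finite matrix, $\mathbb L$ consists of $2m+1$ bounded elements of $\mathcal P$, and*

$$\|P_N\mathbb D(\mathbb L)P_N\|\le C\kappa\sqrt{\log N}.$$

*Proof.* By scaling we may take $\kappa=1$. Apply Lemma 3(b) to $\alpha'$. Then apply Proposition 7 to a constant multiple of the resulting $\tilde\alpha$, with $R=C\sqrt N$. For any $\delta>0$ we obtain $\mathbb L'\in\mathcal B^{2m}$ and a self-adjoint $H'\in\mathcal O+\mathcal B$ such that

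$$\big\|P_{N+1}\big(\alpha-\theta(\mathbb L')-\nabla H'\big)P_{N+1}\big\|<\delta,\qquad\|P_N\mathbb D(\mathbb L')P_N\|<C\sqrt{\log N}. \tag{10}$$

Let $X$ belong to $\mathcal O$ or $\mathcal B$, and let $|s\rangle$ be a number state. As $\ell\to\infty$, the vector $P_\ell XP_\ell|s\rangle$ tends to $X|s\rangle$ in the Schwartz topology. Hence also $\partial_j(P_\ell XP_\ell)|s\rangle\to\partial_jX|s\rangle$. The two quantities in (10) depend continuously on finitely many such vectors. So (10) remains true after $\mathbb L'$ and $H'$ are replaced by $P_\ell\mathbb L'P_\ell$ and $P_\ell H'P_\ell$ with $\ell$ large.

The remainder $\alpha-\theta(\mathbb L')-\nabla H'$ now lies in $\mathcal O^{2m}$. Lemma 5 realizes it with one more channel, whose noise on the range of $P_N$ is at most $C_{N,m}\delta$. Take $\delta=1/C_{N,m}$. ∎

**Theorem 9.** *There is an absolute constant $C$ with the following property. Consider a single-mode QSDE (1) with $\mathbf f\in\mathcal O^2$ and $\mathbf g$ commutator-conservative. For every $N\ge2$ and every $\kappa>\kappa_N$, it has a completion $\mathbb L$ with three channels such that*

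$$\|P_N\mathbb D(\mathbb L)P_N\|\le C\kappa\sqrt{\log N}.$$

*The added coupling operators are bounded and the Hamiltonian is a finite matrix. In particular,*

$$\kappa_N\le\nu_N\le C\sqrt{\log N}\;\kappa_N .$$

*Proof.* By Lemma 4, choose $\alpha'$ with curl $P_N\beta P_N$. Also choose $\alpha''$ with curl $\beta-P_N\beta P_N$ and $P_{N+1}\alpha''P_{N+1}=0$. By Lemma 3(a), $\alpha=\alpha'+\alpha''+\nabla H_0$ for some $H_0\in\mathcal O$. Since $\|\operatorname{curl}\alpha'\|=\kappa_N$, Proposition 8 applies. The lower bound is (3). ∎

We now show that the square root of the logarithm is needed. The obstruction is geometric. On a complex Hilbert space put

$$\omega(X,Y)=i\big(\langle X,Y\rangle-\langle Y,X\rangle\big).$$

This form is real and antisymmetric, and $|\omega(X,Y)|\le2|X||Y|$. The following lemma is a quantitative form of the argument in [14,16].

**Lemma 10.** *There is an even integer $C_*$ with the following property. For $J\ge1$ and $K=C_*J$, there is a function $b:[0,1)^2\to\{-1,0,1\}$, constant on the squares of the grid of mesh $K^{-3J}$, for which the following holds. If $u$ is a $C^2$ map from $[0,1]^2$ to a complex Hilbert space with*

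$$|\partial_1u|,\ |\partial_2u|\le\Lambda,\qquad\int\big|\omega(\partial_1u,\partial_2u)-b\big|\,dy\le K^{-J}/8 ,$$

*then $\Lambda^2\ge\sqrt J/6$.*

*Proof.* Put $\ell_j=K^{-3j}$. Define $Y_0=[0,1)$ and

$$Y_j=\{t\in Y_{j-1}:\ t\bmod K^2\ell_j<K\ell_j\}\qquad(1\le j\le J),$$

with $Y_{J+1}=\emptyset$. The set $Y_{j-1}$ is a union of grid intervals of length $K^2\ell_j$, and $Y_j$ keeps the first fraction $1/K$ of each. Thus $Y_j$ consists of intervals of length $K\ell_j$, and it has measure $K^{-j}$.

Let $r_j(y)=(-1)^{\lfloor y_1/\ell_j\rfloor}$. Set $b=r_j$ where $y_2\in Y_j\setminus Y_{j+1}$, for $1\le j\le J$, and $b=0$ elsewhere.

We may assume $\Lambda^2\le\sqrt J$. Write $\langle\cdot\rangle_j$ for the average over $[0,1)\times Y_j$. Let $u_j$ be the piecewise linear interpolant of $u$ in the variable $y_1$, with nodes $\ell_j\mathbb Z$, and put $X_j=\partial_1u_j$. Then

$$|X_j|\le\Lambda,\qquad|\partial_2u_j|\le\Lambda,\qquad|\partial_2X_j|\le2\Lambda/\ell_j .$$

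We estimate $d_j^2=\langle|X_j-X_{j-1}|^2\rangle_j$ from above and from below.

*Upper estimate.* The function $X_{j-1}$ is the average of $X_j$ over $y_1$-intervals of length $\ell_{j-1}$. By orthogonality,

$$d_j^2=\langle|X_j|^2\rangle_j-\langle|X_{j-1}|^2\rangle_j .$$

On a $y_2$-interval of length $K^2\ell_j=\ell_{j-1}/K$, the function $|X_{j-1}|^2$ varies by at most $4\Lambda^2/K$. Replacing $\langle|X_{j-1}|^2\rangle_j$ by $\langle|X_{j-1}|^2\rangle_{j-1}$ therefore costs at most that amount. The sum then telescopes, and for $C_*\ge4$,

$$\sum_{j=1}^Jd_j^2\le\Lambda^2+\frac{4J\Lambda^2}K\le2\Lambda^2 . \tag{11}$$

*Lower estimate.* Fix $j$ and write $\ell=\ell_j$. Let $Q=[t,t+\ell]\times I$, where $t\in\ell\mathbb Z$ and $I$ is one of the intervals of $Y_j$. By Stokes' theorem,

$$\int_Q\omega(\partial_1u,\partial_2u)=\frac12\oint_{\partial Q}\omega(u,du),$$

and the same holds for $u_j$. The two maps agree on the vertical sides of $Q$. On each horizontal side they trace curves of length at most $\Lambda\ell$ with the same endpoints. Subtracting the common initial point shows that their line integrals differ by at most $C\Lambda^2\ell^2$. Hence

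$$\Big|\int_Q\omega(\partial_1u,\partial_2u)-\int_Q\omega(X_j,\partial_2u_j)\Big|\le C\Lambda^2\ell^2 . \tag{12}$$

Tile $[0,1)\times Y_j$ by pairs $Q^+,Q^-$ of horizontally adjacent rectangles of this kind, with $r_j=\pm1$ on $Q^\pm$. Since $K$ is even, $X_{j-1}$ is independent of $y_1$ on each pair. It therefore differs there from a constant vector $\bar X$, with $|\bar X|\le\Lambda$, by at most $2\Lambda/K^2$.

Integrating in $y_2$, and using $|u_j(y_1+\ell,y_2)-u_j(y_1,y_2)|\le\Lambda\ell$, gives

$$\Big|\int_{Q^+}\omega(\bar X,\partial_2u_j)-\int_{Q^-}\omega(\bar X,\partial_2u_j)\Big|\le4\Lambda^2\ell^2 . \tag{13}$$

Also, on the pair,

$$|\omega(X_j-\bar X,\partial_2u_j)|\le2\Lambda|X_j-X_{j-1}|+4\Lambda^2/K^2 .$$

Each pair has area $2K\ell^2$. Summing (12) and (13) over the pairs and using the Cauchy–Schwarz inequality, we obtain

$$\big\langle r_j\,\omega(\partial_1u,\partial_2u)\big\rangle_j\le2\Lambda d_j+C\Lambda^2/K .$$

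By hypothesis, the left side is at least $\langle r_jb\rangle_j-1/8\ge7/8-2/K$. Since $\Lambda^2/K\le1/C_*$, a large choice of $C_*$ gives $2\Lambda d_j\ge1/2$.

Inserting this in (11) yields $J/(16\Lambda^2)\le2\Lambda^2$, and the claim follows. ∎

The next lemma turns coupling operators into a map of this kind. Some care is needed, because coherent states do not lie in the range of $P_N$.

**Lemma 11.** *Let $m=1$ and let $N$ exceed an absolute constant. Let $\mathbb L$ be a finite column over $\mathcal P$ with $\|P_N\mathbb D(\mathbb L)P_N\|\le\sigma^2$, and put $\beta=\operatorname{curl}\theta(\mathbb L)$. Then there is a smooth map $u$ from $\mathbb R^2$ to a Hilbert space such that, on $[0,N^{1/4}]^2$,*

$$|\partial_ju|^2\le2\sigma^2,\qquad\big|\omega(\partial_1u,\partial_2u)-\langle y|P_N\beta P_N|y\rangle\big|\le\sigma^2e^{-N}.$$

*Proof.* Subtracting constants from $\mathbb L$ does not change $G$, so we may assume $\langle0|\mathbb L|0\rangle=0$. Put $v_k=\mathbb L|k\rangle$ and $v_{-1}=0$. By (4), for $k\le N$,

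$$\|av_k-\sqrt k\,v_{k-1}\|\le\sigma,\qquad\|a^*v_k-\sqrt{k+1}\,v_{k+1}\|\le\sigma .$$

The vector $v_0$ has no vacuum component, so $\|v_0\|\le\|av_0\|\le\sigma$. Using $\|a^*v\|\le\|av\|+\|v\|$, we get

$$\|v_{k+1}\|\le\|v_k\|+\|v_{k-1}\|+2\sigma .$$

Hence $\|v_k\|\le3^k\sigma$ for $k\le N+1$. The first two inequalities then bound $av_k$ and $a^*v_k$ by $C\sqrt N\,3^N\sigma$ for $k\le N$.

It follows that the column of finite matrices $\tilde{\mathbb L}=\mathbb LP_N$ satisfies $\|\partial_j\tilde{\mathbb L}\|\le CN3^N\sigma\le4^N\sigma$. Also $\partial_j\tilde{\mathbb L}\,P_{N-1}=\partial_j\mathbb L\,P_{N-1}$.

Define $u(y)=(\tau_y\tilde{\mathbb L})|0\rangle$, so that $\partial_ju=W_y^*\,\partial_j\tilde{\mathbb L}\,|y\rangle$. On the given square, the mean photon number of $|y\rangle$ is $|y|^2/2\le\sqrt N$. The vector $\psi=P_{N-1}|y\rangle$ therefore satisfies

$$\big\||y\rangle-\psi\big\|^2\le\frac{N^{N/2}}{N!}\le\Big(\frac e{\sqrt N}\Big)^N. \tag{14}$$

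For large $N$ this gives $\|W_y\partial_ju-\partial_j\mathbb L\,\psi\|\le\sigma e^{-2N}$. Finally,

$$\|\partial_j\mathbb L\,\psi\|\le\sigma,\qquad\omega(\partial_1\mathbb L\,\psi,\partial_2\mathbb L\,\psi)=\langle\psi|\beta|\psi\rangle,\qquad\|P_N\beta P_N\|\le\sigma^2,$$

by (2) and (4). Both claims follow. ∎

**Theorem 12.** *There are $c>0$ and a single-mode QSDE (1), with $\mathbf f\in\mathcal O^2$ and $\mathbf g=0$, whose defect satisfies $\|\beta\|\le1$ and for which*

$$\nu_N\ge c\sqrt{\frac{\log N}{\log\log N}}$$

*for all sufficiently large $N$. In particular, it has no completion with bounded noise $\mathbb D(\mathbb L)$.*

*Proof.* Let $N_0=C_*^5$ and $N_k=N_{k-1}^4$. For $k\ge1$, let $J_k$ be the largest integer $J$ with $(C_*J)^{5J}\le N_{k-1}$. Then $J_k\ge c\log N_k/\log\log N_k$.

Let $b_k$ be the function of Lemma 10 for $J=J_k$, extended by zero. Put

$$B_k=\frac1{2\pi}\int b_k(y/N_{k-1})\,|y\rangle\langle y|\,dy,\qquad\beta=\sum_{k\ge1}(P_{N_k}-P_{N_{k-1}})\,B_k\,(P_{N_k}-P_{N_{k-1}}).$$

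Since $\frac1{2\pi}\int|y\rangle\langle y|\,dy=1$, we have $\|B_k\|\le1$. The operator $\beta$ is block diagonal with finite blocks, so $\beta\in\mathcal O$ and $\|\beta\|\le1$. By Lemma 4 it is the defect of some QSDE with $\mathbf g=0$.

Fix a large $k$. Write $N=N_k$, $R=N_{k-1}=N^{1/4}$, $J=J_k$, $K=C_*J$ and $b=b_k$. We compare $\langle Ry|P_N\beta P_N|Ry\rangle$ with $b(y)$ in $L^1([0,1]^2)$, in three steps.

1. The operator $Z=P_N\beta P_N-P_NB_kP_N$ has trace norm at most $4(R+1)$. Since $\int|\langle y|Z|y\rangle|\,dy\le2\pi\|Z\|_1$, removing $Z$ costs at most $C/R$.
2. By (14), replacing $P_NB_kP_N$ by $B_k$ costs at most $e^{-N}$.
3. Since $|\langle y|y'\rangle|^2=e^{-|y-y'|^2/2}$, the function $\langle Ry|B_k|Ry\rangle$ is the convolution of $b$ with a Gaussian density of width $1/R$. Translating $b$ by $h$ changes it by at most $CK^{3J}|h|$ in $L^1$. So this step costs at most $CK^{3J}/R$.

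As $R\ge K^{5J}$, the total is at most $CK^{-2J}$.

Suppose that some completion has $\|P_N\mathbb D(\mathbb L)P_N\|\le\sigma^2:=\sqrt J/13$. Take $u$ from Lemma 11. For large $k$, the map $y\mapsto u(Ry)/R$ satisfies the hypotheses of Lemma 10 with $\Lambda^2=2\sigma^2<\sqrt J/6$. This is a contradiction, so $\nu_{N_k}\ge\sqrt{J_k}/13$.

Finally, $\nu_N$ is nondecreasing in $N$, and $\log N_{k+1}=4\log N_k$. The bound therefore extends to all large $N$. ∎

**Remark 13.** If $\mathbf g=0$, the model in Theorem 9 has bounded coefficients, so its Hudson–Parthasarathy equation has a unitary solution [18]. Its drift equals $\mathbf f$ as an identity in $\mathcal P$. We claim no bound on its noise above $N$ photons.

Suppose that the drift only has to be reproduced on a prescribed finite range of photon numbers. One may then truncate $\mathbb H$ and $\mathbb L$ at high order, as matrices or as power series. This gives a finite-level or a polynomial model with the same noise on the range of $P_N$.

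The proof of Theorem 12 uses only the equality $P_N\operatorname{curl}\theta(\mathbb L)P_N=P_N\beta P_N$ at $N=N_k$. The lower bound therefore applies to such models as well. It also applies, for each given large $N$, to a polynomial truncation of $\mathbf f$.

## 4. Generalization to Multiple Modes

For several modes the defect must satisfy compatibility conditions, which $P_N\beta P_N$ need not inherit. For this reason we measure the defect on twice the operating range.

**Theorem 14.** *For every $m$ there is a constant $C_m$ for which (a) holds, and there is an absolute constant $c>0$ for which (b) holds.*

*(a) Consider an $m$-mode QSDE (1) with $\mathbf f\in\mathcal O^{2m}$ and $\mathbf g$ commutator-conservative. For every $N\ge2$ and every $\kappa>\kappa_{2N}$, it has a completion with $2m+1$ bounded coupling operators and*

$$\|P_N\mathbb D(\mathbb L)P_N\|\le C_m\,\kappa\sqrt{\log N}.$$

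*In particular, $\kappa_N\le\nu_N\le C_m\sqrt{\log N}\;\kappa_{2N}$.*

*(b) There is such a QSDE with $\kappa_N\le1$ for all $N$ and $\nu_N\ge c\sqrt{\log N/\log\log N}$ for all large $N$.*

*Proof.* Part (a) is Proposition 8 with $\alpha'=\alpha$ and $H_0=0$, together with (3).

For (b), give the first mode the drift of Theorem 12 and the other modes zero drift. Let $\mathbb L$ be a completion, and fix $N$. Taking matrix elements in modes $2,\dots,m$, form the single-mode operators

$$L'_{l,s}=\langle s|\mathbb L_l|0\rangle,\qquad s\in\mathbb N^{m-1}.$$

Only finitely many of them are nonzero on the range of $P_{N+1}$. Collect these in a column $\mathbb L'$.

Let $j$ and $k$ be indices of the first mode. Then $P_NG_{jk}(\mathbb L')P_N$ is the compression of $G_{jk}(\mathbb L)$ to states with at most $N$ photons in the first mode and none in the others. By (2), $\mathbb L'$ reproduces the single-mode defect on the range of $P_N$. Its noise there is at most $\|P_N\mathbb D(\mathbb L)P_N\|$. The proof of Theorem 12 now applies to $\mathbb L'$. ∎

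## 5. Examples

### 5.1 Linear and Nearly Linear Dissipation

For a single-mode linear QSDE the defect $\beta$ is a real number. By (4), a completion is $\sqrt{-\beta}\,a$ if $\beta\le0$, and $\sqrt\beta\,a^*$ if $\beta\ge0$. Its noise is $|\beta|$. Thus $\nu_N=\kappa_N$, which is the continuous-time form of the limit in [3,4].

Now let $\beta$ be as in Theorem 12, and let $0<\varepsilon<1$. The defect $-1+\varepsilon\beta$ describes a system that is lossy in every state, at a rate within $\varepsilon$ of that of a damped cavity. Appending the channel $a^*$ to any completion of it gives a completion for $\varepsilon\beta$. Hence, for large $N$,

$$\nu_N\ge c\,\varepsilon\sqrt{\log N/\log\log N}-1 .$$

An arbitrarily small variation of the damping rate can therefore force unbounded noise.

### 5.2 The Quantum van der Pol Oscillator

Theorem 12 is asymptotic, but equality in (3) already fails for one photon. Let $\mathbf g=0$, and let the drift of $a$ be $\frac12(a-a^*a^2)$, as in the oscillator of [19]. Then $\beta=1-2\hat n$ and $\kappa_1=1$. The usual couplings $a^*$ and $a^2/\sqrt2$ have noise $1+2\hat n$, whose norm on the range of $P_1$ is $3$. We show that

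$$\nu_1=\sqrt2 .$$

For any completion, put

$$v=\mathbb L|0\rangle,\qquad z=[a^*,\mathbb L]|0\rangle,\qquad t=[a,\mathbb L]|1\rangle .$$

Then $\hat nv=az+t$. On the orthogonal complement of the vacuum, apply $\hat n^{-1/2}$, and note that $\|\hat n^{-1/2}a\|=\sqrt2$. This gives $\|av\|\le\sqrt2\|z\|+\|t\|$.

By (4), $\|av\|^2=1+\|z\|^2$. Also by (4), the noise in the states $|0\rangle$ and $|1\rangle$ is $1+2\|z\|^2$ and $1+2\|t\|^2$ respectively. If both are at most $1+2\mu$, then

$$1\le\|z\|^2+2\sqrt2\,\|z\|\|t\|+\|t\|^2\le(2+2\sqrt2)\mu .$$

Hence $1+2\mu\ge\sqrt2$.

Conversely, take

$$L=\sqrt{\tfrac{1+\sqrt2}2}\,\Big(|1\rangle\langle0|+|2\rangle\langle1|+\tfrac{\sqrt3-1}{\sqrt2}\,|3\rangle\langle2|\Big).$$

By (4), $P_1\operatorname{curl}\theta(L)P_1=P_1\beta P_1$ and $P_1\mathbb D(L)P_1=\sqrt2\,P_1$. Lemmas 4 and 5 supply the rest of the drift with arbitrarily little noise on this range.

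## 6. Conclusions

For a fixed number of modes, and a defect of norm at most one, the worst-case cost of physical realizability on $N$ photons lies between constant multiples of $\sqrt{\log N/\log\log N}$ and $\sqrt{\log N}$. The commutation relations thus determine the least noise of a nonlinear system up to a logarithmic factor with exponent $1/2$, and this exponent cannot be lowered. It remains open whether the factor $\log\log N$ belongs in the true order, and how the constant depends on the number of modes.

## A. Appendix

### A.1 Proof of Lemma 3

Associate with $X=\sum c_{st}a^{*s}a^t$ the formal series

$$\hat X(y)=\sum c_{st}\bar z^sz^t,\qquad z_\mu=(y_\mu+iy_{m+\mu})/\sqrt2 .$$

Under this correspondence, $\partial_j$ becomes $\partial/\partial y_j$ and the adjoint becomes complex conjugation. Multiplication of $\hat X$ by $z_\mu$ or by $\bar z_\mu$ corresponds to $Xa_\mu$ or $a_\mu^*X$.

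Let $\beta=\operatorname{curl}\alpha$. Define $H\in\mathcal O$ by $\hat H(y)=\sum_jy_j\int_0^1\hat\alpha_j(ty)\,dt$, integrating term by term. Then $\alpha'=\alpha-\nabla H$ satisfies

$$\hat\alpha'_k(y)=\sum_jy_j\int_0^1t\,\hat\beta_{jk}(ty)\,dt .$$

This proves (a).

For (b), write $P=P_{2N}$. The series $\hat X(ty)$ corresponds to $U_t^*(X\otimes1)U_t$. Here $U_t$ is the isometry that mixes each mode with vacuum on a beam splitter, so that $(a_\mu\otimes1)U_t=tU_ta_\mu$. It conserves the total photon number. Hence the substitution $y\mapsto ty$ does not increase $\|PXP\|$.

Also $a_\mu P=Pa_\mu P$, and this operator has norm at most $\sqrt{2N}$. It follows that $\|P\alpha'P\|\le C\sqrt N$.

Let $\chi=\chi(\hat n)$ equal one for $\hat n\le N+1$, vanish for $\hat n\ge2N$, and be linear in between. We have

$$[a_\mu,\chi]=\big(\chi(\hat n+1)-\chi(\hat n)\big)a_\mu .$$

So $\partial_j\chi=P(\partial_j\chi)P$ and $\|\partial_j\chi\|\le C/\sqrt N$.

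Put $\tilde\alpha=\chi\alpha'\chi$. Then $P_{N+1}(\alpha'-\tilde\alpha)P_{N+1}=0$ and $\|\tilde\alpha\|\le C\sqrt N$. Each entry of $\operatorname{curl}\tilde\alpha$ is $\chi\beta_{jk}\chi$ plus four terms of the type $(\partial_j\chi)\alpha'_k\chi$, so it has norm at most $C$. Each entry also satisfies $X=PXP$, which implies $\|\partial_lX\|\le C\sqrt N\|X\|$. ∎

### A.2 Proof of Lemma 4

Write $\beta=\sum c_{st}a^{*s}a^t$, where $c_{ts}=\bar c_{st}$. Put

$$F=\sum_{t>s}\frac{c_{st}}{t+1}\,a^{*s}a^{t+1}+\sum_t\frac{c_{tt}}{2(t+1)}\,a^{*t}a^{t+1}\in\mathcal P .$$

Define $\mathbf f\in\mathcal O^2$ by $F=(f_1+if_2)/\sqrt2$, and let $\alpha=\Sigma^{-1}\mathbf f$. Then

$$\operatorname{curl}\alpha=\partial_qf_1+\partial_pf_2=2\operatorname{Re}[F,a^*]=\beta .$$

If $P_N\beta P_N=0$, then $c_{st}=0$ whenever $s,t\le N$. Every term of $F$ then contains at least $N+2$ annihilation operators. So $FP_{N+1}=0$, and hence $P_{N+1}\alpha P_{N+1}=0$. ∎

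### A.3 Proof of Lemma 5

By scaling we may take $\delta=1$. Put $\mathbf f=\Sigma\alpha$ and $F_\mu=(f_\mu+if_{m+\mu})/\sqrt2$. The equation $\theta(L)=\alpha$ holds if, for some diagonal matrix $\Delta$,

$$L^*L=\Delta,\qquad L^*a_\mu L=A_\mu:=F_\mu+\tfrac12(\Delta a_\mu+a_\mu\Delta)\quad(1\le\mu\le m).$$

Call an index $s$ *inner* if $|s|\le N$, and *low* if $|s|\le N+1$. Set $\Delta_s=1$ for low $s$. The other values are chosen below.

Let $e=(\mu,s,t)$ range over the triples with $A_e:=\langle s|A_\mu|t\rangle\ne0$. Write $|r\rangle_\mu$ for the state with $r$ photons in mode $\mu$ and none elsewhere. We take

$$L=\sum_e\Big(u_e\,|r_e\rangle_\mu\langle s|+v_e\,|r_e+1\rangle_\mu\langle t|\Big)+\sum_sw_s\,|r_s\rangle_1\langle s| ,$$

where the $r_e$ and $r_s$ are distinct positive multiples of three and

$$\bar u_ev_e\sqrt{r_e+1}=A_e .$$

The output states are mutually orthogonal, and an annihilation operator links two of them only within the same term $e$. So $L^*a_\mu L=A_\mu$. The matrix $L^*L$ is diagonal, and its entry at $s$ is the sum of the squared moduli of the coefficients attached to $\langle s|$. We choose these coefficients in four stages.

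1. *Both indices are low.* The number of these triples and the values $|A_e|$ are bounded in terms of $N$ and $m$. Take $|u_e|=|v_e|$, with $r_e$ so large that these coefficients have total squared modulus at most $1/3$. These $r_e$, and the $r_s$ for low $s$, can be chosen below a bound that depends only on $N$ and $m$.

2. *One index is inner and the other is not low.* Here $A_e=\langle s|F_\mu|t\rangle$ does not involve $\Delta$, and there are finitely many such triples. Choose unused values $r_e$. Make the coefficients at the inner indices so small that their squared moduli, weighted by $r_e+1$, sum to at most $1/3$. This determines the other coefficient of each triple. For every index $t$ that is not low, let $\Delta_t$ be one plus the total squared modulus attached to $t$ in this stage. Now $\Delta$ is fixed and bounded.

3. *All other triples.* They involve no inner index. Take $|u_e|=|v_e|$, with $r_e$ growing so fast that the total squared modulus is at most $1/3$. Leave infinitely many multiples of three unused.

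4. *Padding.* At every $s$, the total used so far is at most $\Delta_s$. Choose $w_s\ge0$ to make up the difference, and assign the remaining $r_s$.

Each row of $L$ has at most one nonzero entry. Its columns are finite because $A_\mu\in\mathcal P$. Thus $L\in\mathcal P$, and $L$ is bounded because $\Delta$ is.

By construction, $\|L|s\rangle\|=1$ for low $s$. For inner $s$, stages 1, 2 and 4 bound $\|\hat n^{1/2}L|s\rangle\|$ in terms of $N$ and $m$. Hence $\|[x_j,L]|s\rangle\|$ is bounded in terms of $N$ and $m$ for every inner $s$, which gives the noise estimate. ∎

### A.4 Proof of Lemma 6

(a) Each $\tau_y$ is a $*$-automorphism, and products and inverses of norm-smooth functions are norm-smooth. The Schwartz space consists of the vectors $\psi$ for which $y\mapsto W_y\psi$ is smooth. It contains the number states, so finite matrices belong to $\mathcal A$. It is preserved by $X\in\mathcal A$ because $W_yX\psi=(\tau_{-y}X)W_y\psi$.

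(b) Taking the adjoint reflects the Fourier support. For a product, multiply $\tau_yX$ and $\tau_yY$ by $\zeta(\varepsilon y)$, where $\zeta(0)=1$ and $\zeta$ has a smooth, compactly supported Fourier transform. Apply the convolution theorem and let $\varepsilon\to0$.

If $X$ has bandwidth $\lambda$, then $\partial_jX=T_hX$ with $h(\xi)=i\xi_j\phi(\xi/4\lambda)$. The kernel of $h$ has $L^1$ norm $C\lambda$.

(c) The bandwidth follows from the support of $\phi$. The kernel $k_\lambda$ of $S_\lambda$ has integral one, $L^1$ norm $C$, and first absolute moment $C/\lambda$. Now use

$$X-S_\lambda X=\int k_\lambda(y)(X-\tau_yX)\,dy,\qquad\|X-\tau_yX\|\le C|y|\,\|\nabla X\| .$$

∎
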